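# The Strip Approximation to Optimal Switching: Sharp Error Rates and a Four-Derivative Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A strip of spread options values a flexible asset as if changes of regime were free. Ludkovski bounded the resulting error by $TC/h$, where $T$ is the horizon, $C$ the switching cost and $h$ the time step. We determine how far this bound can be improved when prices follow an uncontrolled, possibly degenerate diffusion with $C_b^2$ drift and $C_b^3$ volatility.

For finitely many regimes with payoffs in a Hölder ball of order $0<\beta\le4$, and for $C\le1$, the worst-case error has exact order $\min\{C/h,\ C^{\beta/(\beta+2)}\}$. In particular, four bounded derivatives give the error $O(C^{2/3})$ in continuous time, with no ellipticity and no condition on how the payoffs cross.

Four is the exact threshold. If the third derivative is allowed any concave modulus of continuity weaker than Lipschitz, the rate $C^{2/3}$ can fail for a fixed payoff driven by Brownian motion. For two regimes and a spread with four bounded continuous derivatives, we also identify the leading constant.

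## 1 Introduction

This paper studies the error made when a tolling agreement is priced as a strip of options. The holder of the agreement chooses the operating regime of a plant and pays a cost $C$ for each change. The strip ignores this cost and collects the best available payoff at every instant.

In his dissertation, Ludkovski [10, Lemma 4] shows that on a grid of step $h$ the two values differ by at most $TC/h$. This estimate gives nothing as the grid is refined. In continuous time, the best general bound we know of is $O(C^{1/3})$, due to Barles and Jakobsen [1]. Explicit one-factor models suggest $C^{2/3}$, but there the spread crosses zero with non-zero volatility. A general spread may have tangential, flat or accumulating zeros, and its volatility may vanish.

We show that the rate is decided by smoothness. For uncontrolled diffusions with $C_b^2$ drift and $C_b^3$ volatility, payoffs in a Hölder ball of order $\beta\le4$, and $C\le1$, the worst-case error is of order
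$$\min\{C/h,\ C^{\beta/(\beta+2)}\}$$
(Theorems 1 and 3). Ludkovski's bound therefore has the right order exactly when $C\lesssim h^{(\beta+2)/2}$. In continuous time the exponent rises from $1/3$ for Lipschitz payoffs to $2/3$ at four derivatives. No weaker modulus of continuity suffices for $2/3$ (Theorem 2), and further smoothness does not improve it (Theorem 4).

The number four has a simple heuristic explanation. Under Brownian motion, a zero of the spread with slope $p$ costs about $C^{2/3}|p|^{1/3}$. A function of Hölder order $\beta$ can have $1/\varepsilon$ zeros of slope $\varepsilon^{\beta-1}$. Together they cost $C^{2/3}\varepsilon^{(\beta-4)/3}$, and this stays of order $C^{2/3}$ precisely when $\beta\ge4$. The main work is to prove that no smooth diffusion, however degenerate, does worse. We do so by induction over the Itô coefficients of the spread.

Section 2 fixes the model and reviews earlier work. Section 3 proves the lower bounds. Section 4 constructs a strategy that matches them. Section 5 treats unbounded coefficients and caps on the number of switches.

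## 2 Problem Setup

### 2.1 Operating Strategies and the Strip

The driving process takes values in $\mathbb R^d$ and solves
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x.$$
Its generator is $\mathcal L$. Functions appearing in time integrals are evaluated at $X_t$.

**Assumption 1.** *$\mu\in C_b^2$ and $\sigma\in C_b^3$.*

The matrix $\sigma$ may be singular. There are $M$ regimes with payoff rates $\psi_0,\dots,\psi_{M-1}$, and $\psi_*\triangleq\max_i\psi_i$. A strategy $u$ is an adapted càdlàg regime process with finitely many jumps and a prescribed initial regime $u_{0-}$. We write $N(u)$ for its number of switches in $[0,T)$. The values of the strip and of the agreement are
$$V\triangleq\mathbb E\int_0^T\psi_*\,dt,\qquad J\triangleq\sup_u\mathbb E\Big[\int_0^T\psi_{u_t}\,dt-C\,N(u)\Big].$$
The strip error is
$$\mathcal E_0(C)\triangleq V-J=\inf_u\mathbb E\Big[\int_0^T(\psi_*-\psi_{u_t})\,dt+C\,N(u)\Big].\tag{2.1}$$
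We call the last expectation the *regret* of $u$.

When $T/h$ is a positive integer, $\mathcal E_h(C)$ is defined in the same way. Switches are then restricted to the dates $nh$, and integrals become left-endpoint sums. Choosing the best regime at every date gives the bound of [10],
$$\mathcal E_h(C)\le TC/h.\tag{2.2}$$
We read $C/0$ as $+\infty$. All our upper bounds also hold for unequal costs $0\le C_{i,j}\le C$.

For $\beta=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, set
$$\|\psi\|_\beta\triangleq\sum_{j=1}^k\|\nabla^j\psi\|_\infty+\sup_{x\ne y}\frac{|\nabla^k\psi(x)-\nabla^k\psi(y)|}{|x-y|^\alpha}.$$
Thus $\|\psi\|_4<\infty$ requires a Lipschitz third derivative and allows linear payoffs. The letters $K$ and $\kappa$ denote large and small positive constants that may change from line to line.

### 2.2 Relation to Existing Literature

The closest general result is Theorem 2.3 of Barles and Jakobsen [1]. It gives the rate $C^{1/3}$ for bounded Lipschitz data, and it allows the dynamics to be controlled as well as degenerate. Ha and Jeon [7, Proposition 5.2] reach the same exponent in a job-switching model by optimizing over a time grid. Our lower bounds with $\beta=1$ show that the exponent in [1] cannot be raised.

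At a non-degenerate crossing, the cube-root width of the hysteresis band and the scaling that goes with it are known. See Dixit [5], and de Lataillade, Deremble, Potters and Bouchaud [4, eq. (13)]. Their threshold is the first term of our band (4.6). Bouchard and Muhle-Karbe [2] prove a $2/3$ bound for utility maximization with transaction costs when the frictionless optimizer is a continuous semimartingale. Here that optimizer jumps between regimes. Section 4.5 uses the corrector method of the transaction cost literature, as in Soner and Touzi [13].

The estimate of Section 4.2 has two antecedents. Norris's lemma [11] says that an Itô process is unlikely to be small unless its coefficients are small. The higher-order Glaeser inequalities of Ghisi and Gobbino [6] control a function of one variable near its degenerate zeros. We use neither result directly.

To our knowledge, the sharp rates, the four-derivative threshold and the $2/3$ law for degenerate models are new. For the journal account of the tolling model, see Carmona and Ludkovski [3].

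## 3 Lower Bounds

### 3.1 A Dual Estimate

Let $M=2$. Write $z\triangleq\psi_1-\psi_0$ for the spread and $e_t\triangleq2u_t-1\in\{-1,1\}$. Revenue is then lost at the rate $(|z|-e_tz)/2$.

**Lemma 1.** *If $f\in C_b^2$ and $|f|\le C$, then*
$$\mathcal E_0(C)\ge\frac12\,\mathbb E\int_0^T\big(|z|-|z+\mathcal Lf|\big)\,dt-C.$$
*The same holds for $\mathcal E_h$, with the integral replaced by the grid sum and $\mathcal Lf(x)$ by $(\mathbb E^xf(X_h)-f(x))/h$.*

*Proof.* We may assume $\mathbb EN(u)<\infty$. Integration by parts in $e_tf(X_t)$ gives
$$\Big|\mathbb E\int_0^Te_t\,\mathcal Lf\,dt+\mathbb E\sum_{t<T}f(X_t)\,\Delta e_t\Big|\le2C.\tag{3.1}$$
Hence $C\,\mathbb EN(u)\ge-\frac12\mathbb E\int_0^Te_t\mathcal Lf\,dt-C$. Add the lost revenue and use $e_t(z+\mathcal Lf)\le|z+\mathcal Lf|$. On the grid, sum by parts instead. □

### 3.2 Oscillating Spreads

In this subsection $X$ is a standard one-dimensional Brownian motion started at zero. We take $M=2$, $\psi_0=0$, $\psi_1=z$ and $u_{0-}=0$.

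**Theorem 1.** *There is $\kappa=\kappa(T)>0$ with the following property. For every $0<\beta\le4$, $0<C\le1$ and $h\in\{0,T,T/2,\dots\}$, some smooth $z$ with $|z|\le1$ and $\|z\|_\beta\le1$ satisfies*
$$\mathcal E_h(C)\ge\kappa\min\{C/h,\ C^{\beta/(\beta+2)}\}.$$

*Proof.* Let $\varepsilon=C^{1/(\beta+2)}$. The function $f(x)=\frac C3\cos(x/\varepsilon)$ is an eigenfunction of the operator in Lemma 1, with eigenvalue $-\lambda$. Here $\lambda=1/(2\varepsilon^2)$ if $h=0$, and $\lambda=(1-e^{-h/(2\varepsilon^2)})/h$ otherwise. In both cases
$$\tfrac14\min\{h^{-1},\varepsilon^{-2}\}\le\lambda\le\tfrac12\varepsilon^{-2}.$$
Take $z=\lambda f$. Its amplitude is at most $\varepsilon^\beta/6$, so $\|z\|_\beta\le5/6$. Since $\mathbb E|\cos(X_t/\varepsilon)|\ge\mathbb E\cos^2(X_t/\varepsilon)\ge1/2$, Lemma 1 gives
$$\mathcal E_h(C)\ge\frac T{48}\min\{C/h,\ C^{\beta/(\beta+2)}\}-C.$$
The payoff $z\equiv1$ gives instead $\mathcal E_h(C)\ge\min\{C,T\}\ge C\min\{1,T\}$. The larger of these two bounds is at least the convex combination in which the terms linear in $C$ cancel. □

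The payoff in Theorem 1 depends on $C$. We obtain a single payoff by placing different wavelengths side by side.

**Theorem 2.** *(i) For each $0<\beta\le4$ there is a compactly supported $z$ with $\|z\|_\beta<\infty$ such that, for all small $C$,*
$$\mathcal E_0(C)\ge\kappa\,C^{\beta/(\beta+2)}/\log^2(1/C).$$
*(ii) Let $\omega$ be a concave modulus of continuity with $\omega(s)/s\to\infty$ as $s\downarrow0$. There is a compactly supported $z\in C^3$, with $z'''$ having modulus $\omega$, such that*
$$\limsup_{C\downarrow0}C^{-2/3}\mathcal E_0(C)=\infty.$$

*Proof.* Fix a smooth $1$-periodic function $g\not\equiv0$ that vanishes near the integers and has $|g|\le1$. Given $0<\varepsilon_n\le2^{-n}$, place consecutive intervals $I_n=[x_n,x_{n+1})$ of length $\varepsilon_n\lceil n^{-2}/\varepsilon_n\rceil$, starting from $x_1=0$. They all lie in $[0,3]$. For an integer $k\ge0$ and a concave modulus $\omega$, set
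$$B_n=\varepsilon_n^{k+2}\omega(\varepsilon_n),\qquad f_n(x)=B_n\,g\Big(\frac{x-x_n}{\varepsilon_n}\Big)\mathbf 1_{I_n}(x),\qquad z=-\frac12\sum_nf_n''.$$
The supports are disjoint and $\omega(\varepsilon_n)\to0$, so the series converges in $C^k$. By concavity,
$$|f_n^{(k+2)}(x)-f_n^{(k+2)}(y)|\le K\omega(\varepsilon_n)\min\{1,|x-y|/\varepsilon_n\}\le K\omega(|x-y|).$$
At most two terms contribute to any increment of $z^{(k)}$. After multiplying $g$ by a small constant, $z^{(k)}$ therefore has modulus $\omega$.

The expected occupation density of $X$ up to time $T$ is bounded below on $[0,3]$. Lemma 1 with $f=f_n$ yields
$$\mathcal E_0(C)\ge\kappa\,n^{-2}B_n\varepsilon_n^{-2}-C\qquad\text{whenever }B_n\le C.$$

For (i), write $\beta=k+\alpha$ and take $\omega(s)=s^\alpha$ and $\varepsilon_n=2^{-n}$. Use the first $n$ with $B_n=\varepsilon_n^{\beta+2}\le C$.

For (ii), take $k=3$ and $C=B_n$. Then
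$$C^{-2/3}\mathcal E_0(C)\ge\kappa\,n^{-2}\big(\omega(\varepsilon_n)/\varepsilon_n\big)^{1/3}-C^{1/3},$$
which tends to infinity if $\varepsilon_n$ decreases fast enough. □

**Remark 1.** These examples can be written with linear payoffs by adding $z(X_t)$ as a second state variable. For $3<\beta<4$ its drift has Hölder order $\beta-2$ and its volatility has order $\beta-1$. So the rate $C^{2/3}$ can fail for linear payoffs if both orders in Assumption 1 are lowered.

## 4 Matching Upper Bounds

The proof has four steps. We first cut time into cells on which the Itô coefficients of the spread change little. Next we show that the spread spends little time near its degenerate zeros. We then bound the cost of a hysteresis band, cell by cell. Finally we pass to many regimes, rough payoffs and discrete time.

Assumption 1 holds throughout. In Sections 4.1–4.3, constants depend only on $d$ and the bounds in that assumption, unless indicated otherwise.

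### 4.1 Cells

Let $z\in C^4$. For a vector-valued function $f$, write $\partial f\triangleq(\nabla f)\sigma$ for the diffusion coefficient of $f(X)$. All arrays carry the Euclidean norm. Define
$$D_0=z,\qquad D_1=\partial D_0,\qquad D_2=(\mathcal LD_0,\partial D_1),\qquad D_3=(\mathcal LD_1,\partial D_2).$$
There is $K_0$ such that $\|z\|_4\le1/K_0$ implies
$$|D_1|,\ |D_2|,\ |D_3|,\ |\mathcal LD_2|\le1,\qquad D_3\text{ is $1$-Lipschitz}.\tag{4.1}$$
We assume (4.1) through Section 4.3. Put $a_j\triangleq|D_j|$ for $j\le3$, and $a_4\triangleq1$. For $j\le2$, the process $D_j(X)$ has diffusion coefficient bounded by $a_{j+1}$ and drift bounded by $a_{j+2}$.

The size of the spread at scale $R>0$ is
$$S=S(x,R)\triangleq\max_{0\le j\le4}a_j(x)R^j.$$
An order $j$ *dominates* at $(x,R)$ if it attains this maximum.

A *cell* with data $(x,R)$, where $R\le1$, is a closed time interval that begins at a stopping time at which $X=x$. It ends after time $R^2$, or earlier as soon as $R^j|D_j(X_t)-D_j(x)|=S/2$ for some $j\le3$. Throughout the cell,
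$$a_j(X_t)R^j\le\tfrac32S\ \text{ for all }j,\qquad a_l(X_t)R^l\ge\tfrac12S\ \text{ if $l$ dominates at }(x,R).\tag{4.2}$$
Expectations over a cell are conditional on its start.

**Lemma 2.** *The duration $\tau$ of a cell satisfies $\mathbb E\tau\ge\kappa R^2$.*

*Proof.* Start the cell at time zero. For $j\le2$, the Itô isometry, (4.2) and $\tau\le R^2$ give
$$\mathbb E|D_j(X_\tau)-D_j(x)|^2\le KS^2R^{-2j-2}\,\mathbb E\tau.$$
This also holds for $j=3$, because $\mathbb E|X_\tau-x|^2\le K\mathbb E\tau$ and $S\ge R^4$. Chebyshev's inequality yields $\mathbb P(\tau<R^2)\le KR^{-2}\mathbb E\tau$. Add the bound $\mathbb P(\tau=R^2)\le R^{-2}\mathbb E\tau$. □

We next measure how close a point is to a degenerate zero. For $l=2,3$ and $a_l>0$, let
$$\rho_l\triangleq\max_{j<l}(a_j/a_l)^{1/(l-j)},\qquad G_l\triangleq\big(a_l\,\rho_l^{\,l-4}\big)^{1/3}\in(0,\infty].$$
Thus $\rho_l$ is the scale from which order $l$ outweighs all lower orders. Set $G_l=0$ where $a_l=0$. Also set $G_4=1$ and $G=G_2+G_3+G_4$. For $l\in\{2,3,4\}$ and $s>0$, the definition gives
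$$a_ls^l\ge a_js^j\ \text{ for all }j<l\quad\Longrightarrow\quad G_l\ge(a_ls^{l-4})^{1/3}.\tag{4.3}$$

**Lemma 3.** *Let $l\in\{2,3,4\}$, let $F$ be closed, and let $R:F\to(0,1]$ be Borel and bounded away from zero. Suppose that some order $m\ge l$ dominates at $(x,R(x))$ for each $x\in F$. Let $\nu$ be a non-negative random measure whose conditional mean on any cell with such data is at most $B(SR^2)^{1/3}$. Let $O$ be a Borel set containing $X$ throughout these cells. Then*
$$\mathbb E\int_{[0,T]}\mathbf 1_F(X_t)\,\nu(dt)\le KB\;\mathbb E\int_0^{T+1}\mathbf 1_O\sum_{m\ge l}G_m\,dt.$$

*Proof.* Start a cell when $X$ first lies in $F$. When it ends, wait until $X$ is again in $F$ and start another. The cells that begin by time $T$ have disjoint interiors and lie in $[0,T+1]$. By Lemma 2 their expected number is finite, so they cover $\{t\le T:X_t\in F\}$.

Let $m\ge l$ dominate at the start of a cell. By (4.2), the hypothesis of (4.3) holds throughout the cell for order $m$ and $s=3R$. Hence $G_m(X_t)\ge\kappa(S/R^4)^{1/3}$ there. By Lemma 2, the integral of $G_m$ over the cell has mean at least $\kappa(SR^2)^{1/3}$. Now sum over the cells. □

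### 4.2 Time Spent Near Degenerate Zeros

The next lemma concerns a process $Y$ whose volatility is bounded by a second process $U$. If either the drift of $Y$ or the volatility of $U$ is of order one, then $Y$ and $U$ are rarely small together.

**Lemma 4.** *Let $dY=b\,dt+v\,dW$ and $dU=b'\,dt+\Gamma\,dW$ be vector Itô processes up to a stopping time $\tau\le1$. Suppose that*
$$|Y|,|U|,|b'|\le\tfrac32,\qquad|v|\le|U|,\qquad|(b,\Gamma)-(b_0,\Gamma_0)|\le\tfrac12$$
*for a fixed unit vector $(b_0,\Gamma_0)$. Then, for $0<\gamma<1$,*
$$\mathbb E\int_0^\tau\big(|Y|^{1/2}+|U|\big)^{-\gamma}dt\le K_\gamma.$$

*Proof.* Constants in this proof depend only on $\gamma$. Let $\zeta=(|U|^2+\delta^2)^{1/2}$ with $0<\delta\le1$. As a function of $U$, the quantity $\zeta^{2-\gamma}$ and its gradient are bounded on $\{|U|\le3/2\}$. Its Hessian is at least $(2-\gamma)(1-\gamma)\zeta^{-\gamma}I$. Itô's formula gives
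$$\mathbb E\int_0^\tau\zeta^{-\gamma}|\Gamma|^2\,dt\le K.\tag{4.4}$$

Let $y=b_0\cdot Y$. Since $(b,\Gamma)\cdot(b_0,\Gamma_0)\ge1/2$, the drift of $y$ is at least $1/2-|\Gamma|$. Its diffusion coefficient has norm at most $\zeta$.

Let $q=A\zeta^2$, with $A\ge1$ to be chosen. The drift of $q$ is bounded by $A(3\zeta+|\Gamma|^2)$, and its diffusion coefficient by $2A\zeta|\Gamma|$. Put
$$\varrho=(y^2+q^2)^{1/4},\qquad\Phi(y,q)=y\,\varrho^{-\gamma}.$$
Then $\varrho^2\ge A\zeta^2$. Differentiation gives
$$\tfrac12\varrho^{-\gamma}\le\Phi_y\le\varrho^{-\gamma},\qquad|\Phi_q|\le\varrho^{-\gamma},\qquad|\nabla^2\Phi|\le K_1\varrho^{-\gamma-2},$$
with $K_1\ge1$ independent of $A$. The drift of $\Phi(y,q)$ is therefore at least
$$\varrho^{-\gamma}\Big[\frac14-|\Gamma|-A(3\zeta+|\Gamma|^2)-\frac{K_1}A-4K_1A|\Gamma|^2\Big].$$
Take $A=16K_1$, and use $|\Gamma|\le\frac18+2|\Gamma|^2$ and $\varrho\ge\zeta$. The drift is then at least
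$$\tfrac1{16}\varrho^{-\gamma}-K\zeta^{-\gamma}|\Gamma|^2-K.$$
Since $|\Phi|\le\varrho^{2-\gamma}\le K$, estimate (4.4) gives $\mathbb E\int_0^\tau\varrho^{-\gamma}dt\le K$. As $\delta\downarrow0$, $\varrho$ decreases to a limit that is at most $K(|Y|^{1/2}+|U|)$. Monotone convergence completes the proof. □

**Proposition 1.** *Under (4.1), $\ \mathbb E\int_0^TG\,dt\le K(1+T)$.*

*Proof.* It suffices to show, for $l=3$ and then for $l=2$, that
$$\mathbb E\int_0^TG_l\,dt\le K\,\mathbb E\int_0^{T+1}\sum_{m>l}G_m\,dt\qquad\text{for all }T.\tag{4.5}$$
On $\{a_l>0\}$ define the continuous function
$$R=\min_{m>l}(a_l/a_m)^{1/(m-l)}\in(0,1].$$
This is the first scale at which a higher order catches up with order $l$.

Suppose that $\rho_l>R$ at some point. At scale $s=\rho_l$, a dominating order is then some $m>l$. By (4.3),
$$G_m\ge(a_ms^{m-4})^{1/3}\ge(a_ls^{l-4})^{1/3}=G_l.$$
So $G_l\le\sum_{m>l}G_m$ at such points.

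Now let $F$ be a compact subset of $\{a_l>0,\ \rho_l\le R\}$. For $x\in F$, both $l$ and some $m>l$ dominate at $(x,R(x))$. In the corresponding cell, measure time in units of $R^2$ and put
$$Y=R^{l-2}D_{l-2}(X)/S,\qquad U=R^{l-1}D_{l-1}(X)/S.$$
In the notation of Lemma 4 we have $(b,\Gamma)=R^lD_l(X)/S$. This starts at a unit vector and stays within $1/2$ of it. Also $|v|\le|U|$, because $\partial D_{l-2}$ is part of $D_{l-1}$. The remaining hypotheses follow from (4.2).

By (4.2) again, $\rho_l\ge\kappa R(|Y|^{1/2}+|U|)$ during the cell. Hence
$$G_l(X_t)\le K(S/R^4)^{1/3}\big(|Y|^{1/2}+|U|\big)^{-(4-l)/3}.$$
The exponent $(4-l)/3$ is less than one. By Lemma 4, the integral of $G_l$ over the cell has mean at most $K(SR^2)^{1/3}$.

Apply Lemma 3 with $l+1$ in place of $l$ and $\nu(dt)=G_l\,dt$. It bounds $\mathbb E\int_0^TG_l\mathbf 1_F\,dt$ by the right side of (4.5), uniformly in $F$. Inner regularity of the expected occupation measure now gives (4.5). □

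### 4.3 The Hysteresis Band

For $0<c\le1$ define the half-width
$$w\triangleq\max\big\{c^{1/3}a_1^{2/3},\ c^{1/2}a_2^{1/2},\ c^{3/5}a_3^{2/5},\ c^{2/3}\big\},\qquad r\triangleq(c/w)^{1/2}.\tag{4.6}$$
Both functions are continuous. They satisfy
$$c^{2/3}\le w\le c^{1/3},\qquad c^{1/3}\le r\le1,\qquad\max_{1\le j\le4}a_jr^j=w.$$

The *band rule* sets $e_t=1$ when $z\ge w$ and $e_t=-1$ when $z\le-w$. Otherwise it leaves $e_t$ unchanged. After time zero it switches only where $|z|=w$. Let $N_t$ count its switches in $(0,t]$, and set
$$\nu(dt)\triangleq w\,\mathbf 1_{\{|z|\le w\}}\,dt+c\,dN_t.$$

**Proposition 2.** *Under (4.1), $\ \mathbb E\,\nu([0,T])\le K(1+T)\,c^{2/3}$.*

*Proof.* The measure $\nu$ is carried by the times at which $X$ lies in $F=\{|z|\le w\}$. Fix $x\in F$ and write $w_0=w(x)$ and $r=r(x)$. Let $R$ be the smallest scale in $[r,1]$ at which some order $m\ge2$ dominates. Such a scale exists because order $4$ dominates at scale $1$. There are two cases:

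* If $R=r$, then $S=w_0$.
* If $R>r$, then order $1$ dominates on all of $[r,R]$. Thus $w_0=a_1(x)r$ and $S=a_1(x)R$.

In both cases
$$S/w_0=R/r,\qquad cR/r=c^{2/3}(SR^2)^{1/3}.\tag{4.7}$$

Consider the cell with data $(x,R)$. By (4.2) and (4.7), $\max_{1\le j\le4}a_j(X_t)r^j$ stays in $[w_0/2,3w_0/2]$. Since
$$w(X_t)=w_0\max_{1\le j\le4}\big(a_j(X_t)r^j/w_0\big)^{2/(j+2)},\tag{4.8}$$
so does $w(X_t)$. Moreover, over the cell $z(X)$ has oscillation at most $S$, and $\int|\mathcal Lz|\,dt\le3S/2$.

*Switches.* Let $N^\uparrow$ count the upcrossings of $[-w_0/2,w_0/2]$ by $z(X)$ in the cell. As in Doob's inequality, integrate the indicator of an upcrossing in progress against $dz(X)$. This gives $w_0\,\mathbb EN^\uparrow\le S+3S/2$. The rule switches at most $2N^\uparrow+2$ times in the cell, so the mean cost of these switches is at most $KcR/r$.

*Time in the band.* If $R=r$, this time is at most $R^2=rR$. If $R>r$, choose a convex $\varphi\in C^2$ with $\varphi''=1$ on $[-2,2]$ and $|\varphi'|\le3$. Itô's formula for $w_0\varphi(z/w_0)$ gives
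$$\mathbb E\int_{\rm cell}a_1^2\,\mathbf 1_{\{|z|\le2w_0\}}\,dt\le12\,Sw_0.$$
In this case $a_1\ge S/(2R)$ during the cell. The mean time in the band is therefore at most $48\,w_0R^2/S=48\,rR$.

Since $w_0rR=cR/r$, we conclude from (4.7) that
$$\mathbb E\,\nu({\rm cell})\le Kc^{2/3}(SR^2)^{1/3}.\tag{4.9}$$
Apply Lemma 3 with $l=2$, and then Proposition 1. □

### 4.4 Many Regimes, Rough Payoffs and Discrete Time

**Theorem 3.** *Let Assumption 1 hold, let $0<\beta\le4$, and suppose $\|\psi_i\|_\beta\le1$ for all $i$. Then, for every initial state and regime, every $0<C\le1$ and every $h\in\{0,T,T/2,\dots\}$,*
$$\mathcal E_h(C)\le K(1+T)\min\{C/h,\ C^{\beta/(\beta+2)}\}.$$
*The constant depends only on $d$, $M$, $\beta$ and the bounds in Assumption 1.*

*Proof.* In view of (2.2), only the second bound needs proof.

*Step 1: smoothing.* Let $\varepsilon=C^{1/(\beta+2)}$. Convolve each $\psi_i$ at scale $\varepsilon$ with a smooth compactly supported kernel of integral one whose moments of orders $1,2,3$ vanish. By Taylor's formula the results satisfy
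$$\|\psi_i-\tilde\psi_i\|_\infty\le K\varepsilon^\beta,\qquad\|\tilde\psi_i\|_4\le K\varepsilon^{\beta-4}.$$
Replacing $\psi_i$ by $\tilde\psi_i$ changes every regret by at most $KT\varepsilon^\beta$.

Take $A=K\varepsilon^{\beta-4}\ge27$, with $K$ so large that each $z_{ij}=(\tilde\psi_i-\tilde\psi_j)/A$ satisfies (4.1). Put $c=C/A$. Then $Ac^{2/3}=A^{1/3}C^{2/3}\le K\varepsilon^\beta$. It is therefore enough to find a strategy whose regret for the smoothed payoffs is at most $C+K(1+T)Ac^{2/3}$.

*Step 2: continuous time.* For each pair $i<j$, run the band rule $e^{ij}$ for $z_{ij}$, with half-width $w_{ij}$. Say that $i$ *beats* $j$ when $e^{ij}=1$, and that $j$ beats $i$ otherwise. The loser's payoff exceeds the winner's by at most $Aw_{ij}\mathbf 1_{\{|z_{ij}|\le w_{ij}\}}$.

Operate the regime with the most wins, breaking ties by index. Every other regime is beaten either by it or by a regime that it beats, since otherwise that other regime would have more wins. This observation is due to Landau [9]. Consequently,
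$$\tilde\psi_*-\tilde\psi_{u_t}\le A\sum_{i<j}w_{ij}\mathbf 1_{\{|z_{ij}|\le w_{ij}\}}.$$
After time zero, $u$ switches only when some $e^{ij}$ does. Its regret is thus at most $C+A\sum_{i<j}\mathbb E\,\nu_{ij}([0,T])$, and Proposition 2 applies.

*Step 3: the grid.* Fix a pair and drop its indices. At date $nh$, use the sign of $z(X_{nh})$ if $r(X_{nh})^2<h$, counting zero as positive. Otherwise use $e_{nh}$.

The resulting sign can differ from $e_{nh}$ only if $|z|<w$ and $r^2<h$. Each such date adds at most two switches, each costing $c=wr^2$. Revenue can be lost only if $|z|<w$ and $r^2\ge h$, and the loss is then at most $hw$. The cost attributed to this pair, divided by $A$, is therefore at most
$$cN_T+2\sum_{n<T/h}\big(w\min\{h,r^2\}\mathbf 1_{\{|z|\le w\}}\big)(X_{nh}).\tag{4.10}$$

If $x=X_{nh}$ has $|z(x)|\le w(x)$, start a cell with data $(x,r(x))$. It has $S=w(x)$. By (4.2) and (4.8), $w(X_t)\ge w(x)/2$ and $|z(X_t)|\le3w(X_t)$ during this cell. Its duration satisfies $\tau\le r^2$, so Lemma 2 gives $\mathbb E\min\{\tau,h\}\ge\kappa\min\{h,r^2\}$. The sum in (4.10) therefore has mean at most
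$$K\,\mathbb E\int_0^Tw\,\mathbf 1_{\{|z|\le3w\}}\,dt.$$
The band with parameter $27c\le1$ has half-width at least $3w$. Proposition 2 for that band bounds the last display by $K(1+T)c^{2/3}$. Finally, combine the pairwise signs as in Step 2. □

### 4.5 The Leading Constant

Let $M=2$ and $z=\psi_1-\psi_0$. Let $L$ be the symmetric local time of $z(X)$ at zero, so that $d|z(X)|=\operatorname{sgn}(z)\,dz(X)+dL$ with $\operatorname{sgn}0=0$. Recall that $a_1=|(\nabla z)\sigma|$ is the volatility of the spread. We use the Itô–Tanaka and occupation formulas [12, Chapter VI]. The latter implies that $X$ spends zero time in $\{z=0,\ a_1>0\}$.

**Theorem 4.** *Let Assumption 1 hold, let $M=2$, and suppose $z\in C^4$ with $\|z\|_4<\infty$. Then*
$$\Lambda\triangleq\mathbb E\int_0^Ta_1^{-2/3}\mathbf 1_{\{a_1>0\}}\,dL_t<\infty,\qquad\lim_{C\downarrow0}\frac{\mathcal E_0(C)}{C^{2/3}}=\Big(\frac9{32}\Big)^{1/3}\Lambda.$$

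*Proof.* Dividing $z$ and $C$ by the same constant, we may assume (4.1). Set $c=3C/2$, so that the claim becomes $\mathcal E_0(C)=\frac12c^{2/3}\Lambda+o(c^{2/3})$. Fix $\eta>0$. Choose $\chi\in C_b^2$ with values in $[0,1]$, equal to $0$ on $\{a_1\le\eta\}$ and to $1$ on $\{a_1\ge2\eta\}$.

*Step 1: the non-degenerate region.* Error terms in this step may depend on $\eta$. Choose $p\in C_b^2$ with $p\ge\eta/2$ everywhere and $p=a_1$ on $\{a_1\ge\eta\}$. Set $\bar w=(cp^2)^{1/3}$ and $\xi=z/\bar w$. For small $c$ we have $\bar w=w$ on $\{a_1\ge\eta\}$.

On the set $Q_c=\{|\xi|\le1,\ a_1\ge\eta\}$,
$$|\partial\xi|^2=\bar w/c+O(c^{-1/3}),\qquad\mathcal L\xi=O(c^{-1/3}).$$
Let $\Phi$ be $C^1$, piecewise $C^2$, and constant on each side of $[-1,1]$. The process $c\chi\Phi(\xi)$ then has drift
$$\tfrac12\chi\bar w\,\Phi''(\xi)+O(c^{2/3})\mathbf 1_{Q_c}+O(c).\tag{4.11}$$
The expected time in $Q_c$ tends to zero. The last two terms therefore contribute $o(c^{2/3})$ after integration.

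Let $\theta(\xi)=(3\xi-\xi^3)/2$ on $[-1,1]$ and $\theta(\xi)=\operatorname{sgn}\xi$ outside. By (4.11), $f=C\chi\theta(\xi)$ has drift $-\chi z\mathbf 1_{\{|\xi|<1\}}$ up to these errors. Apply (3.1) to this $f$. Uniformly over strategies with $\mathbb EN(u)<\infty$, the regret weighted by $\chi(X_t)$ equals
$$\frac12\mathbb E\int_0^T\chi|z|\mathbf 1_{\{|\xi|<1\}}dt+\frac12\mathbb E\int_0^T\chi\,(|z|-e_tz)\mathbf 1_{\{|\xi|\ge1\}}dt+C\,\mathbb E\sum_{\rm switches}\chi\Big(1-\frac{\theta(\xi)\Delta e_t}2\Big)+o(c^{2/3}).$$
The second and third terms are non-negative. For the band rule they vanish when $c$ is small.

To evaluate the first term, take $\Phi(\xi)=|\xi|^3/6-|\xi|/2+1/3$ on $[-1,1]$, and $\Phi=0$ outside. Then $\Phi''=|\xi|\mathbf 1_{\{|\xi|<1\}}-\delta_0$. The product rule for $|\xi|=|z|/\bar w$ shows that $\xi$ has local time $dL/\bar w$ at zero. The kink therefore adds $-\frac12\chi(c/\bar w)\,dL$ to (4.11). Since $c\chi\Phi=O(c)$, we obtain
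$$\frac12\mathbb E\int_0^T\chi|z|\mathbf 1_{\{|\xi|<1\}}dt=\frac12c^{2/3}\,\mathbb E\int_0^T\chi\,a_1^{-2/3}\,dL+o(c^{2/3}).$$

Let $c\downarrow0$ and then $\eta\downarrow0$. Fatou's lemma gives $\liminf c^{-2/3}\mathcal E_0(C)\ge\Lambda/2$. By Theorem 3, $\Lambda$ is finite. It remains to show that the band rule's regret on $\{a_1\le2\eta\}$ is negligible.

*Step 2: the degenerate region.* Let $c^{1/3}\le2\eta$ and consider the closed set
$$F_\eta=\Big\{|z|\le w,\ \ a_1\le2\eta,\ \ \max_{0\le j\le3}a_jr^j=w\Big\}.$$
After time zero, every switch made in $\{a_1\le2\eta\}$ occurs in $F_\eta$. At the other points of $\{|z|\le w,\ a_1\le2\eta\}$ we have $w=r^4=c^{2/3}$. The revenue lost at those points is at most
$$c^{2/3}\,\mathbb E\int_0^T\mathbf 1_{\{0<|z|\le c^{2/3}\}}\,dt=o(c^{2/3}).$$

A cell of Proposition 2 that starts in $F_\eta$ has $S\le2\eta$, and some order $j\le3$ dominates at its start. By (4.2), $X$ stays during this cell in
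$$O_\eta=\{|z|\le3\eta,\ (D_0,D_1,D_2,D_3)\ne0\}.$$
By (4.9) and Lemma 3, the regret incurred in $F_\eta$ after time zero is at most
$$Kc^{2/3}\,\mathbb E\int_0^{T+1}G\,\mathbf 1_{O_\eta}\,dt,$$
with $K$ independent of $\eta$.

As $\eta\downarrow0$, the sets $O_\eta$ decrease to $O_0$. The process spends zero time in the part of $O_0$ where $a_1>0$. On the remaining part $G=\infty$, so by Proposition 1 it spends zero time there too. By dominated convergence, the last expectation tends to zero with $\eta$. □

**Example 4.1.** Let $X$ be Brownian motion started at zero and let $z(x)=x$. Then $\Lambda=\mathbb E|X_T|=\sqrt{2T/\pi}>0$. Hence no smoothness assumption can raise the continuous-time exponent above $2/3$.

## 5 Generalizations

### 5.1 Unbounded Coefficients

The main price model in [10] is an exponential Ornstein–Uhlenbeck process. The following extension covers it in logarithmic coordinates.

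**Proposition 3.** *Let $\mu\in C^2$ have linear growth, let $\sigma\in C^3$ be bounded, and let $\psi_i\in C^4$. Suppose that all their derivatives up to these orders are bounded by $Ke^{K|x|}$. Then $\mathcal E_0(C)=O(C^{2/3})$ as $C\downarrow0$, for each initial state.*

*Proof.* Let $\tau_0=0$, and for $n\ge1$ let $\tau_n$ be the exit time from the ball of radius $n$ about $X_0$. Gronwall's lemma and the exponential martingale inequality give $\mathbb P(\tau_n<T)\le Ke^{-\kappa n^2}$.

Cut off the data smoothly outside the ball of radius $n+1$. The resulting norms are at most $B_n=Ke^{Kn}\ge1$. Rescaling time by $B_n^2$ makes all these norms at most one and changes the horizon to $TB_n^2$. The strategy of Theorem 3 for this model thus has regret at most $K(1+TB_n^2)C^{2/3}$, from any state.

Use that strategy on $[\tau_n,\tau_{n+1})$. Regret accumulates through non-negative terms, so the strong Markov property gives
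$$\mathcal E_0(C)\le KC^{2/3}\sum_n(1+TB_n^2)\,e^{-\kappa n^2}.$$
The series converges. □

### 5.2 A Cap on the Number of Switches

Remark 2 of [10] considers contracts that permit at most $k$ switches. Let $V^k$ be the best expected revenue under this constraint when switching is free. For a fixed positive cost and two regimes, Hamadène and Jeanblanc [8] bound the effect of such a cap by $O(1/k)$. At zero cost, the rate is governed by smoothness.

**Proposition 4.** *Under the hypotheses of Theorem 3, and with $|\psi_i|\le1$, we have $V-V^k\le Kk^{-\beta/2}$ for all $k\ge1$. In the model of Theorem 1, for each $k$, some payoff in this class has $V-V^k\ge\kappa k^{-\beta/2}$.*

*Proof.* For every $s>0$ there is a strategy that, from any state, loses expected revenue at most $K_2s^{-\beta/2}$ and has $\mathbb EN\le K_2s$, where $K_2\ge1$. For $s\ge1$, take the strategy of Theorem 3 with $C=s^{-(\beta+2)/2}$. For $s<1$, never switch.

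Proceed in phases $n=1,2,\dots$, using $s_n=k2^{-n}/(8K_2)$ in phase $n$. End the phase when its next switch would exceed a budget of $k2^{-n}$. At most $k$ switches are made in total. By Markov's inequality, each phase ends before $T$ with conditional probability at most $1/8$. The lost revenue is therefore at most
$$\sum_n8^{1-n}K_2\,s_n^{-\beta/2}\le Kk^{-\beta/2},$$
because $2^{\beta/2}\le4$.

For the lower bound, note that $V-V^k\ge\mathcal E_0(C)-Ck$ for every $C$. Apply Theorem 1 with $C$ a small multiple of $k^{-(\beta+2)/2}$. □

### 5.3 Conclusion and Future Research

For uncontrolled diffusions satisfying Assumption 1, Theorems 1 and 3 determine the worst-case strip error up to constants, for all $\beta\le4$, all $C\le1$ and all time steps. In continuous time, four bounded derivatives are enough for the rate $C^{2/3}$, and Theorem 2 shows that no weaker modulus is.

Several questions remain open here. On a grid, we have not determined the joint dependence on $C$ and $h$ when $\beta>4$. Our leading constant covers only two regimes. Finally, the cell argument requires that the strategy not affect $X$, and we do not know the corresponding smoothness threshold when the regime also changes the dynamics, as in [1].
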